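# EXACT FINITE-SAMPLE MINIMAX THEOREMS FOR THE STRONGLY UNIMODAL GROSS-ERROR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's minimax theorem for location compares asymptotic variances. We show that over the symmetric, strongly unimodal members of the gross-error model, with known scale, his least favorable shape also gives exact saddle points in finite samples. For logarithmic loss this holds at every sample size and every level of contamination. It holds in any model with independent additive errors under any proper prior, and in linear regression under the flat prior. The reason is that Huber's score function is concave on the positive half-line. For squared error we prove that the Pitman estimator based on Huber's shape is the unique minimax estimator of location. This holds at every sample size if the contamination is below an absolute constant, and at all sufficiently large sample sizes otherwise. These two thresholds are not computed.

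*Key words and phrases:* Robustness, least favorable shape, finite-sample minimaxity, Pitman estimator, logarithmic loss, peakedness.

## 1. Introduction

Huber (1964) posed the choice of a location estimator as a game against an unknown distributional shape. In the gross-error model $GE(\epsilon,\Phi)=\{(1-\epsilon)\Phi+\epsilon H: H\text{ symmetric}\}$, $0<\epsilon<1$, with the asymptotic variance as payoff, this game has a saddle point. The least favorable shape $F_0$ has density

$$f_0(x)=\frac{1-\epsilon}{\sqrt{2\pi}}\,e^{-\rho(x)},\qquad \rho(x)=\begin{cases}x^2/2,&|x|\le k,\\ k|x|-k^2/2,&|x|>k.\end{cases}\tag{1.1}$$

Here $k$ solves $2\varphi(k)/k-2\Phi(-k)=\epsilon/(1-\epsilon)$, and $\varphi$ is the standard normal density. The value of $k$ increases to $\infty$ as $\epsilon$ decreases to $0$.

Morgenthaler and Hurvich (1991) read this theorem as the selection of one representative shape from a class. They studied the class $SU(\epsilon,\Phi)$ of shapes in $GE(\epsilon,\Phi)$ with a log-concave density. They found that in this class $F_0$ also solves a second game, with payoff $i(F;G)=-\int f\log g$. Their argument for working with one shape, and not estimating it, concerns samples of limited size. Yet the sample size enters neither game. This leaves a basic question open. Given $n$ observations, is it optimal to act as if the shape were $F_0$, even in comparison with procedures that learn the shape from the data?

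We give two exact answers.

i) Suppose the inference is a distribution for the parameter and is judged by logarithmic loss. Then the posterior computed under $F_0$ is minimax over $SU(\epsilon,\Phi)$ for every $n$ and every $\epsilon$ (Theorem 3.3). The errors are additive and independent. The model may be arbitrary if the risk is averaged over a proper prior, and no prior is needed in linear regression. The result extends to all symmetric errors more peaked than $F_0$.

ii) Suppose the inference is a point estimate of location and is judged by squared error. Then the Pitman estimator for $F_0$ is the unique minimax estimator over $SU(\epsilon,\Phi)$, provided that $\epsilon$ is below an absolute constant or that $n\ge n_0(\epsilon)$ (Theorem 4.4). There is no remainder term, and all estimators are allowed to compete.

The classical exact results in robustness rest on tests between two neighborhoods (Huber (1965), Huber and Strassen (1973)). They yield estimators that minimize the probability of over- or undershooting by a fixed amount (Huber (1968), Rieder (1989)). They allow arbitrary contamination, which we do not, but the reduction to two hypotheses is not available for the losses considered here. For the mean squared error there are higher order expansions on shrinking neighborhoods (Ruckdeschel (2010)) and limits in high-dimensional regression (Donoho and Montanari (2015)). Wang and Gao (2026) adapt to every symmetric log-concave shape in finite samples, up to constant factors. Pitman-type estimators were proposed for robust use by Johns (1979) and are central to Morgenthaler and Tukey (1991). We know of no earlier exact finite-sample solution of Huber's game for either of our losses.

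The next section shows why the class of shapes has to be restricted. We then treat logarithmic loss in Section 3 and squared error in Section 4.

## 2. An example

Let $Y_i=\theta+X_i$, $i=1,\dots,n$, with independent errors, and consider squared error. Over all of $GE(\epsilon,\Phi)$ the finite-sample game is degenerate. To see this, take $H=N(0,\tau^2)$. With probability $\epsilon^n$ all errors come from $H$, so every estimator has maximal risk at least $\epsilon^n\tau^2/n$. Since $\tau$ is arbitrary, the minimax risk is infinite for each $n$. An exact version of Huber's theorem therefore needs a restriction on the tails, and strong unimodality provides one.

We will see that each shape in $SU(\epsilon,\Phi)$ puts at least as much mass as $F_0$ on every interval $[-x,x]$. For $n\le2$ this settles the problem, because the Pitman estimator is then the sample mean. One might hope that more concentrated errors always help. They do not.

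*Example.* Let $G$ have density proportional to $\exp(-x^4/4)$. Its maximum likelihood estimator has asymptotic variance $E_FX^6/(3E_FX^2)^2$ when the errors follow $F$. Let $F$ be the mixture of $G$, with weight $\delta$, and of a point mass at $0$. This shape is more concentrated than $G$, but the asymptotic variance is multiplied by $1/\delta$.

An exact theorem must therefore use some further property of Huber's shape. That property turns out to be the concavity of its score function on $(0,\infty)$.

## 3. Logarithmic loss

### 3.1 *Peakedness*

Following Birnbaum (1948), call a symmetric distribution $F$ more peaked than $F_0$ if $F(x)\ge F_0(x)$ for all $x\ge0$. We write $PK(F_0)$ for the class of such distributions. They need not be unimodal or continuous.

The first assertion below rests on the single-crossing argument in the proof of Proposition 3.2 of Morgenthaler and Hurvich (1991). The second will be needed in Section 4.

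PROPOSITION 3.1. *Let $F_0$ be given by (1.1), let $F\in SU(\epsilon,\Phi)$ with $F\ne F_0$, and put $\Delta=F-F_0$. Then $\Delta$ is nonnegative on $[0,\infty)$ and nondecreasing on $[0,k]$. In particular $SU(\epsilon,\Phi)\subset PK(F_0)$. Moreover, $M=\max_{x\ge0}\Delta(x)$ is positive and*

$$\Delta(k+s)\ge (ks)^2M/12,\qquad 0<s\le1/k.\tag{3.1}$$

PROOF. The function $v=\log(f/f_0)$ is nonnegative on $[0,k]$ and concave on $[k,\infty)$, and it is negative somewhere. Hence there is an $x_c\ge k$ such that $v\ge0$ on $[0,x_c]$, while $v$ is negative and decreasing on $(x_c,\infty)$. Thus $\Delta$ rises from $0$ to $M=\Delta(x_c)>0$ and then decreases to $0$.

Put $x=k+s$. If $x\ge x_c$, the exponential form of the tail of $f_0$ gives

$$\Delta(x)=\int_0^\infty f_0(x+y)(1-e^{v(x+y)})\,dy\ge e^{-k(x-x_c)}M\ge M/e .$$

If $x<x_c$, put $b=v(x)/s\ge0$. By concavity and $v(k)\ge0$, we have $v(k+y)\ge by$ for $0\le y\le s$ and $v(k+y)\le by$ for $y\ge s$. The first inequality gives $\Delta(x)\ge f_0(k)bs^2/(2e)$. When $b\le k/2$, the second gives

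$$M-\Delta(x)\le f_0(k)\int_0^\infty e^{-ky}(e^{by}-1)\,dy\le\frac{2f_0(k)b}{k^2}\le\frac{4e\Delta(x)}{(ks)^2}.$$

When $b>k/2$, we have $M\le1-F_0(k)=f_0(k)/k\le4e\Delta(x)/(ks)^2$. Since $ks\le1$ and $1+4e<12$, (3.1) follows in all cases. □

### 3.2 *Concave scores*

For the rest of Section 3, $F_0$ is any symmetric shape with a positive continuous density $f_0\propto e^{-\rho}$. We say that it has a *concave score* if $\rho$ is convex on $\mathbb R$ and $\psi=\rho'$ is concave on $(0,\infty)$. Huber's shape has a concave score, as do the normal, logistic and double exponential shapes.

The next inequality is the key to this section. The treatment of the term $u$ in its proof is a smooth version of the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12). Concavity of the score controls the remaining term $w$.

PROPOSITION 3.2. *Suppose $F_0$ has a concave score. Let $\nu$ be a nonzero measure on $\mathbb R$ for which*

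$$\Lambda(x)=\int e^{\rho(x)-\rho(x-t)}\,\nu(dt)$$

*is finite for all $x$. Then $\Lambda(a)\Lambda(-a)$ is nondecreasing in $a\ge0$.*

PROOF. Define

$$u(a,t)=\frac{\rho(a+t)-\rho(a-t)}2,\qquad w(a,t)=\frac{\rho(a+t)+\rho(a-t)}2-\rho(a).$$

Then $\rho(\pm a)-\rho(\pm a-t)=\pm u(a,t)-w(a,t)$. Writing the product as a double integral and symmetrizing in the two variables, we find

$$\Lambda(a)\Lambda(-a)=\iint\cosh\{u(a,t)-u(a,s)\}\,e^{-w(a,t)-w(a,s)}\,\nu(dt)\,\nu(ds).\tag{3.2}$$

For $s<t$,

$$u(a,t)-u(a,s)=\frac12\int_s^t\{\psi(a+y)+\psi(a-y)\}\,dy .$$

This vanishes at $a=0$ because $\psi$ is odd, and it is nondecreasing in $a$ because $\psi$ is nondecreasing. So the hyperbolic cosine in (3.2) is nondecreasing in $a\ge0$.

It remains to show that $w(a,t)$ is nonincreasing in $a\ge0$. We may take $t>0$. For almost all $a$,

$$2\,\partial w/\partial a=\psi(a+t)+\psi(a-t)-2\psi(a).$$

If $t<a$, this is nonpositive by concavity. If $t>a$, concavity and $\psi(0+)\ge0$ give

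$$\psi(t+a)-\psi(t-a)\le\psi(2a)-\psi(0+)\le2\psi(a),$$

so it is again nonpositive. □

### 3.3 *The saddle point*

Consider the model

$$Y=m(\theta)+X,\qquad\theta\in\Theta,$$

where $\Theta$ is a measurable space and $m:\Theta\to\mathbb R^n$ is measurable. The errors $X_1,\dots,X_n$ are independent with shapes $\mathbf F=(F_1,\dots,F_n)$. We write $F_0$ in place of $\mathbf F$ when all shapes equal $F_0$. We consider two settings.

(P) $\pi$ is a probability measure on $\Theta$.

(L) $\Theta=\mathbb R^p$, $m(\theta)=D\theta$ for an $n\times p$ matrix $D$ of rank $p$, and $\pi$ is Lebesgue measure.

A rule $q$ assigns to each $y$ a probability density $q(\cdot\mid y)$ with respect to $\pi$. Its risk is

$$d(\theta,\mathbf F;q)=E\{-\log q(\theta\mid Y)\},$$

taken to be $+\infty$ if the positive part is not integrable. The rule that acts as if the shape were $F_0$ is

$$q_0(\theta\mid y)=\frac{\prod_if_0(y_i-m_i(\theta))}{\int\prod_if_0(y_i-m_i(\theta'))\,\pi(d\theta')}.$$

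In setting (L), let $U$ be the error of the least squares estimator and $R$ the vector of residuals. Then $q_0(\theta\mid Y)$ is the conditional density of $U$ given $R$ under $F_0$, evaluated at the realized $U$. This is the basis of conditional inference in the sense of Fisher (1934) and Pitman (1939). We denote differential entropy by $h$.

THEOREM 3.3. *Suppose $F_0$ has a concave score. Let $\mathcal F$ be any class with $F_0\in\mathcal F\subset PK(F_0)$, for instance $SU(\epsilon,\Phi)$ with Huber's shape. Let $n\ge1$ be arbitrary.*

(a) *In both settings, for every $\theta$ and every $\mathbf F\in\mathcal F^n$,*

$$d(\theta,\mathbf F;q_0)\le d(\theta,F_0;q_0).\tag{3.3}$$

(b) *In setting* (P), *for every $\mathbf F\in\mathcal F^n$ and every rule $q$,*

$$\int d(\theta,\mathbf F;q_0)\,d\pi\le\int d(\theta,F_0;q_0)\,d\pi\le\int d(\theta,F_0;q)\,d\pi .$$

(c) *In setting* (L), *with the entropy computed under $F_0$,*

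$$\inf_q\ \sup_{\theta,\ \mathbf F\in\mathcal F^n}d(\theta,\mathbf F;q)=\sup_{\theta,\ \mathbf F\in\mathcal F^n}d(\theta,\mathbf F;q_0)=h(U\mid R).$$

PROOF. Fix $\theta$ and put $t(\theta')=m(\theta')-m(\theta)$. When the error vector is $x$, the loss of $q_0$ is

$$\ell(x)=\log\int\exp\Big[\sum_i\{\rho(x_i)-\rho(x_i-t_i(\theta'))\}\Big]\pi(d\theta').$$

The denominator of $q_0$ is bounded in $y$. In setting (L) this is seen by integrating over $p$ linearly independent rows and bounding the other factors by $f_0(0)$. Thus $\ell(x)\le C+\sum\rho(x_i)$, and the risks in (3.3) are well defined and bounded above.

Hold all coordinates but $x_i$ fixed, and absorb their factors into the measure. Then $\ell=\log\Lambda(x_i)$, with $\Lambda$ as in Proposition 3.2. It follows that

$$\bar\ell(a_1,\dots,a_n)=2^{-n}\sum_{\sigma\in\{-1,1\}^n}\ell(\sigma_1a_1,\dots,\sigma_na_n)$$

is nondecreasing in each $a_i\ge0$. By symmetry of the errors, $d(\theta,\mathbf F;q_0)=E\bar\ell(|X_1|,\dots,|X_n|)$. Each $|X_i|$ is stochastically largest under $F_0$, which proves (a).

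The first inequality in (b) follows by integration. The second is the nonnegativity of the Kullback-Leibler divergence, since $q_0$ is the posterior under $F_0$.

In setting (L), $d(\theta,F_0;q_0)=h(U\mid R)$ for all $\theta$. This value is finite, because $\psi$ grows at most linearly and so $\ell(x)\ge-C(1+\sum|x_i|)$. By (a), it is the maximal risk of $q_0$.

For the lower bound, let the errors follow $F_0$ and give $\theta$ the prior $N(0,\tau^2I_p)$. Observing $Y$ is equivalent to observing $(\theta+U,R)$. Every rule therefore has Bayes risk at least

$$h(\theta\mid Y)=h(U\mid R)-\{h(\theta+U\mid R)-h(\theta)\}\ge h(U\mid R)-\frac p2\log\Big(1+\frac{E|U|^2}{p\tau^2}\Big).$$

Here we bounded $h(\theta+U\mid R)$ by the entropy of the spherical normal distribution with the same second moment as $\theta+U$. Letting $\tau\to\infty$ proves (c). □

For one observation on a location parameter, $d(\theta,F;q_0)=i(F;F_0)$. The entropy saddle point of Morgenthaler and Hurvich (1991) is thus the case $n=1$ of the theorem. It is known in general that solutions of games with logarithmic loss maximize an entropy (Grünwald and Dawid (2004)). What is special here is that a single shape is the maximizer for all sample sizes, designs and priors.

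*Example.* Let $\Theta$ be finite. Then (b) is a minimax theorem for deciding among any number of hypotheses under logarithmic loss. As in the theorem of Huber and Strassen (1973) for two hypotheses, the least favorable distributions do not depend on the prior. Note also that the proof of (a) only requires the signs of the errors to be fair, independent, and independent of the absolute values. The absolute values may be dependent, provided that they can be coupled to lie below those of a sample from $F_0$.

### 3.4 *Necessity of a concave score*

The hypothesis on $F_0$ in part (a) cannot be weakened.

PROPOSITION 3.4. *Let $f_0\propto e^{-\rho}$ be a positive, continuous, symmetric density. Suppose that (3.3) holds for $n=1$ and $m(\theta)=\theta$, for all $F\in PK(F_0)$ and all priors on two points. Then $F_0$ has a concave score.*

PROOF. Let the prior give odds $\lambda$ to $t$ against $0$. Up to a constant, the loss at $\theta=0$ is $\ell(x)=\log(1+\lambda e^{\rho(x)-\rho(x-t)})$, which is integrable under $F_0$.

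Let $0\le a<b$. Moving the mass that $F_0$ places in small intervals around $\pm b$ to the points $\pm a$ produces a member of $PK(F_0)$. Shrinking the intervals, we obtain from (3.3) that $\ell(a)+\ell(-a)\le\ell(b)+\ell(-b)$. Subtract $2\log\lambda$ and let $\lambda\to\infty$. This gives $w(a,t)\ge w(b,t)$.

Now divide by $t^2$ and let $t\to0$. We find $\rho'''\le0$ on $(0,\infty)$ in the sense of distributions, so $\rho$ has a concave derivative $\psi$ there. If $\psi$ decreased anywhere, it would tend to $-\infty$ and $f_0$ would not be integrable. Hence $\rho$ is convex on $[0,\infty)$. Finally, $\rho(t)-\rho(0)=w(0,t)\ge w(2t,t)\ge0$ for $t>0$. Thus $\psi(0+)\ge0$, and $\rho$ is convex on $\mathbb R$. □

## 4. Squared error

We return to Huber's shape (1.1), with $\psi(x)=\max(-k,\min(x,k))$, and to the location model $Y_i=\theta+X_i$. The Pitman estimator for $F_0$ is

$$T(y)=\frac{\int\theta\prod_if_0(y_i-\theta)\,d\theta}{\int\prod_if_0(y_i-\theta)\,d\theta}.$$

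It is equivariant, so we compute its risk at $\theta=0$. We have no identity like (3.2) for $T^2$. Instead we change the shape of one observation at a time. The difficulty is that $F$ may be arbitrarily close to $F_0$, so that an expansion of the risk with a remainder that is merely small in $n$ would not decide the comparison. Every error term must be proportional to the quantity $M$ of Proposition 3.1.

### 4.1 *Changing the shape of one observation*

Let $n\ge3$, hold $X_2,\dots,X_n$ fixed, and write $T(x)$ for the estimator when the first observation equals $x$. It is the mean of the density $p_x\propto e^{-W_x}$, where

$$W_x(\theta)=\rho(\theta-x)+\sum_{j\ge2}\rho(\theta-X_j).$$

Put $X^*=\max_{j\ge2}|X_j|$ and

$$K_x(u)=\int_u^\infty(\theta-T(x))\,p_x(\theta)\,d\theta,\qquad g(x)=T(x)^2+T(-x)^2.$$

PROPOSITION 4.1. *We have*

$$T'(x)=\int_{x-k}^{x+k}K_x(u)\,du,\qquad 0<T'(x)\le1.\tag{4.1}$$

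*Let $X_2,\dots,X_n$ be independent with shapes in $SU(\epsilon,\Phi)$, and let $F$, $\Delta$ and $M$ be as in Proposition 3.1. Changing the shape of $X_1$ from $F$ to $F_0$ increases $ET^2$ by*

$$E\int_0^\infty g'(x)\Delta(x)\,dx.\tag{4.2}$$

*The inner integral is at most $2M(X^*+k+1/k)^2$ in absolute value.*

PROOF. Differentiation shows that $T'(x)$ is the covariance of $\theta$ and $\psi(\theta-x)$ under $p_x$. Integration by parts turns this into the formula in (4.1), and $K_x>0$. All $n$ partial derivatives of $T$ are positive for the same reason. By equivariance they sum to one, so $T'\le1$.

For $\theta\ge X^*+k$ we have $W_x'(\theta)\ge(n-1)k-k\ge k$. The mean excess of $p_x$ over $X^*+k$ is therefore at most $1/k$. The same holds on the left, so $|T(x)|\le X^*+k+1/k$ for all $x$. Since $T$ is monotone, $\int_0^\infty|g'|\le T(\infty)^2+T(-\infty)^2$, which gives the stated bound.

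Finally, given $X_2,\dots,X_n$, the increase in risk is $\int_0^\infty g\,d(F_0-F)=\int_0^\infty g'\Delta$. □

### 4.2 *A normal approximation*

We need an approximation of $T'$ with a small relative error. Let $Z$ denote a standard normal variable.

PROPOSITION 4.2. *There are absolute constants $L_0$ and $C$ with the following property. Fix $x$ and let $\mu$ minimize $W_x$. Suppose that $N\ge1$, $L\ge L_0$, $0\le\gamma\le L^{-2}$, and*

$$|W_x''(\theta)-N|\le\gamma N\quad\text{for almost all }\theta\text{ with }|\theta-\mu|\le L/\sqrt N .$$

*Put $\eta=e^{-L^2/8}$ and $Q(x)=P(|T(x)+Z/\sqrt N-x|<k)$, the probability being over $Z$ only. Then*

$$|T(x)-\mu|\le C(\gamma+\eta)/\sqrt N,\tag{4.3}$$

$$|NT'(x)-Q(x)|\le C\gamma L^2Q(x)+C\eta\,e^{-(|x-\mu|-k)_+}.\tag{4.4}$$

PROOF. Pass to the variable $z=\sqrt N(\theta-\mu)$. Let $W$, $p$, $\bar z$ and $K$ be the corresponding potential, density, mean and kernel, with $W(0)=0$.

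On $[-L,L]$ we have $|W(z)-z^2/2|\le\gamma z^2/2\le1/2$. Outside this interval, convexity gives $W(z)\ge L|z|/4$. Hence, for $L\ge16$,

$$\int_{|z|>u}(1+|z|)e^{-W(z)}\,dz\le C\eta e^{-u},\qquad u\ge L.\tag{4.5}$$

The same bound holds with $z^2/2$ in place of $W$. Put $\eta'=\eta e^{-L}$. It follows that $\int e^{-W}=\sqrt{2\pi}+O(\gamma+\eta')$ and $\bar z=O(\gamma+\eta')$. This proves (4.3), and $|\bar z|\le1$ if $L_0$ is large.

For $0\le u\le L$, we use $p=\varphi\cdot(1+O(\gamma L^2+\eta'))$ on $[u,L]$, together with $\int_u^\infty z\varphi=\varphi(u)$ and $\int_u^\infty\varphi\le C\varphi(u)$. We get

$$K(u)=\int_u^Lzp-\bar z\int_u^Lp+O(\eta')=\varphi(u)(1+O(\gamma L^2))+O(\eta').$$

Also $\varphi(u)=\varphi(u-\bar z)(1+O(L|\bar z|))$. Therefore

$$|K(u)-\varphi(u-\bar z)|\le C\gamma L^2\varphi(u-\bar z)+C\eta e^{-|u|}.\tag{4.6}$$

For $u>L$, both terms on the left are at most $C\eta e^{-u}$, the first by (4.5). Since $K(u)=\int_{-\infty}^u(\bar z-z)p$, reflection gives (4.6) for $u<0$ as well.

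By (4.1), $NT'(x)$ is the integral of $K$ over the interval with endpoints $\sqrt N(x-\mu\pm k)$. Integrating (4.6) over this interval proves (4.4). □

### 4.3 *The minimax estimator*

PROPOSITION 4.3. *For each $k_0>0$ there is a constant $C_0$ such that (4.2) is positive whenever $k\ge k_0$, $n\ge3$ and $n+k\ge C_0$. The constant does not depend on $F$ or on the shapes of $X_2,\dots,X_n$ in $SU(\epsilon,\Phi)$.*

PROOF. The positive constants $c$ and $C$ below depend only on $k_0$. We begin with three bounds that hold uniformly over $SU(\epsilon,\Phi)$.

Since $\rho(x+y)\ge\rho(x)+\rho(y)$ for $x,y\ge0$, Proposition 3.1 gives

$$P(|X_j|>x)\le2(1-F_0(x))\le e^{-\rho(x)},\qquad x\ge0.\tag{4.7}$$

In particular $EX_j^4\le C$.

Next, (4.7) gives $P(|\psi(X_j)|>x)\le e^{-x^2/2}$. Hence $E\psi(X_j)^{2l}\le2^ll!$ and, by symmetry, $Ee^{\lambda\psi(X_j)}\le e^{\lambda^2}$. The sum $S=\sum_{j\ge2}\psi(X_j)$ therefore satisfies

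$$P(|S|>x)\le2e^{-x^2/(4n)}.\tag{4.8}$$

Lastly, let $f$ be any density in the class and let $k/2\le y\le3k/2$. Unimodality and (4.7) give $f(y)\le e^{-y^2/8}/y$. Log-concavity and $f\ge(1-\epsilon)\varphi$ give

$$0\le-(\log f)'(y)\le\log f(y)-\log f(y+1)\le C(1+y^2).$$

Thus

$$f\le C\quad\text{and}\quad|f'|\le C\quad\text{almost everywhere on }[k/2,3k/2].\tag{4.9}$$

Let $\mathcal E$ be an event determined by $X_2,\dots,X_n$. By Proposition 4.1 and the Cauchy-Schwarz inequality, the contribution of $\mathcal E^c$ to (4.2) is at most

$$CM(n+k)^2P(\mathcal E^c)^{1/2}\tag{4.10}$$

in absolute value. We choose $\mathcal E$ differently in two cases.

*Case 1: $k\le n^{21/40}$.* Here $n$ is large. Put $L=n^{1/40}$ and $r=L^2/\sqrt n$. Let $N(\theta)=\#\{j\ge2:|X_j-\theta|<k\}$ and $N=N(0)$. Let $\mathcal E$ be the event

$$N\ge cn,\qquad|S|\le L\sqrt n,\qquad\sup_{|\theta|\le r}|N(\theta)-N|\le n^{1/4}L^2 .$$

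We claim that $P(\mathcal E^c)\le Cne^{-cL^2}$. For the first condition this follows from (4.7) and Hoeffding's inequality, if $c$ is small enough. For the second it follows from (4.8). For the third, note that for $0\le\theta\le r$,

$$N(\theta)-N=\#\{j:k\le X_j<k+\theta\}-\#\{j:-k<X_j\le-k+\theta\}.$$

By symmetry and (4.9), the means of the two counts differ by $O(nr^2)=O(L^4)$, and their variances are at most $Cnr=C\sqrt nL^2$. By Bernstein's inequality, each count is within $n^{1/4}L^2/4$ of its mean, except with probability $2e^{-cL^2}$. Apply this on a grid of spacing at most $1/n$ in $[0,r]$. The counts are monotone in $\theta$, and their means change by at most $C$ between grid points. Negative $\theta$ are treated in the same way, and the claim follows.

Now work on $\mathcal E$. For every $x$ we have $|W_x''-N|\le\gamma N$ on $[-r,r]$, with $\gamma=Cn^{-3/4}L^2$. Also $|W_x'(0)|\le k+|S|\le2L\sqrt n$. The minimizer of $W_x$ is therefore $O(L/\sqrt n)$, and Proposition 4.2 applies. For all $x$ it yields

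$$|T(x)|\le CL/\sqrt n,\qquad|NT'(x)-Q(x)|\le Cn^{-3/4}L^4Q(x)+C\eta\,e^{-(|x|-k-1)_+}.\tag{4.11}$$

For $x\ge0$ write $T(\pm x)=A\pm B$. By (4.1), $0\le B\le x$. The function $\kappa(y)=P(|y+Z/\sqrt N|<k)$ is even and decreasing in $|y|$, and

$$Q(x)=\kappa(x-B-A),\qquad Q(-x)=\kappa(x-B+A).$$

It follows that $A\,(Q(x)-Q(-x))\ge0$. With $\bar Q=Q(x)+Q(-x)$, this gives

$$T(x)Q(x)-T(-x)Q(-x)=B\bar Q+A\,(Q(x)-Q(-x))\ge B\bar Q .$$

Now $g'(x)/2=T(x)T'(x)-T(-x)T'(-x)$. Using (4.11), $N\le n$ and $L^5=n^{1/8}$, we obtain

$$\tfrac12N^2g'(x)\ge J(x)-Cn\eta\,e^{-(x-k-1)_+},\qquad J(x)=\bar Q\cdot(NB-Cn^{-1/8}).\tag{4.12}$$

On $[-k/2,k/2]$, $Q$ tends to one uniformly as $n\to\infty$. So for large $n$ we have $NT'\ge1/2$ and $\bar Q\ge1$ there. Consequently $NB\ge\frac12\min(x,k/2)$ for all $x\ge0$. For large $n$ it follows that

$$J\ge-k/16\ \text{ on }[0,k/4],\qquad J\ge k/16\ \text{ on }[k/4,k/2],\qquad J\ge\bar Qk/16\ \text{ on }[k/2,\infty).$$

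Since $\Delta$ is nonnegative and nondecreasing on $[0,k]$, we get $\int_0^{k/2}J\Delta\ge0$.

Put $s=\min(1/k,n^{-1/2})$ and let $k\le x\le k+s$. Either $T(x)\ge0$ or $T(-x)\le0$. In the first case $Q(x)\ge P(s<Z/\sqrt N<k)\ge P(1<Z<2)>1/8$. In the second case the same bound holds for $Q(-x)$. Thus $J\ge k/128$ on $[k,k+s]$, and (3.1) gives

$$\int_0^\infty J\Delta\ge\int_k^{k+s}J\Delta\ge c(ks)^3M\ge cn^{-3/2}M.$$

The last term of (4.12) contributes at most $Cn(k+2)\eta M$ to the integral against $\Delta$. Hence $\int_0^\infty g'\Delta\ge cn^{-7/2}M$ on $\mathcal E$ for large $n$. The bound (4.10) is $M$ times a quantity that decreases faster than any power of $n$. So (4.2) is positive.

*Case 2: $k>n^{21/40}$.* Here $k$ is large and $n\le k^2$. Put $L=k/(2\sqrt n)$, so that $L>k^{1/21}/2$. Let $\mathcal E$ be the event that $X^*\le k/4$ and $|S|\le k/4$. By (4.7) and (4.8),

$$P(\mathcal E^c)\le ne^{-k^2/32}+2e^{-L^2/16}.$$

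On $\mathcal E$ we have $S=\sum_{j\ge2}X_j$. For $|x|\le k+1/k$ put $\mu_x=(S+x)/n$. Since $n\ge3$, we have $|\mu_x|\le0.45k$, and so $|X_j-\mu_x|\le0.7k\le k-k/(2n)$. Since $4n\le k^2$, we also have

$$|x-\mu_x|\le(1-1/n)(k+1/k)+k/(4n)\le k-k/(2n).$$

Thus $\mu_x$ minimizes $W_x$, and $W_x''=n$ within distance $k/(2n)=L/\sqrt n$ of it. Proposition 4.2 applies with $N=n$ and $\gamma=0$. Moreover $Q(x)\ge P(|Z|<L-1)\ge1-\eta$. We conclude that

$$T(x)=\mu_x+O(\eta/\sqrt n),\qquad nT'(x)=1+O(\eta),\qquad|x|\le k+1/k.$$

Hence $g'(x)=4x/n^2+O(k\eta)$ on $[0,k+1/k]$.

For $x\ge k$ we have $T(x)\ge T(k)\ge3k/(4n)-C\eta/\sqrt n>0$, and likewise $T(-x)<0$. Therefore $g'(x)\ge0$ for all such $x$. By (3.1), on $\mathcal E$,

$$\int_0^\infty g'\Delta\ge\frac{4k}{n^2}\int_0^{1/k}\frac{(ks)^2M}{12}\,ds-Ck^2\eta M=M\Big(\frac1{9n^2}-Ck^2\eta\Big).$$

Both $\eta$ and $P(\mathcal E^c)$ decrease faster than any power of $k$, while $n\le k^2$. In view of (4.10), the quantity (4.2) is again positive. □

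To pass to minimaxity we use two classical facts about independent observations from a known location density, under squared error. The Pitman estimator is minimax if its risk is finite (Girshick and Savage (1951)). It is admissible if the density has a finite third absolute moment (Stein (1959)). Both apply to $f_0$.

THEOREM 4.4. *There is an absolute constant $\epsilon_0>0$, and for each $\bar\epsilon<1$ an integer $n_0(\bar\epsilon)$, with the following property. Suppose that either*

$$\epsilon\le\epsilon_0\ \text{ and }\ n\ge1,\qquad\text{or}\qquad\epsilon\le\bar\epsilon\ \text{ and }\ n\ge n_0(\bar\epsilon).$$

*Then, for independent errors with shapes $F_1,\dots,F_n\in SU(\epsilon,\Phi)$,*

$$E_{\mathbf F}(T-\theta)^2\le E_{F_0}(T-\theta)^2,\tag{4.13}$$

*with equality only if every $F_i$ equals $F_0$. Moreover, with the infimum taken over all estimators,*

$$\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R,\ F\in SU(\epsilon,\Phi)}E_F(\hat\theta-\theta)^2=E_{F_0}(T-\theta)^2 .$$

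*Up to null sets, $T$ is the only estimator that attains the infimum.*

PROOF. For $n\le2$, $T$ is the sample mean. Then (4.13) and the statement on equality follow from

$$E_{F_0}X^2-E_FX^2=4\int_0^\infty x\Delta(x)\,dx>0,\qquad F\ne F_0 .$$

For $n\ge3$, choose $\epsilon_0$ so small that $\epsilon\le\epsilon_0$ implies $k\ge\max(1,C_0)$, where $C_0$ is the constant of Proposition 4.3 for $k_0=1$. Choose $n_0(\bar\epsilon)$ at least as large as the constant for $k_0$ equal to the value of $k$ at $\bar\epsilon$. Now replace the shapes $F_i\ne F_0$ by $F_0$, one at a time. By Proposition 4.3 and the symmetry of $T$ in its arguments, each replacement strictly increases the risk. This proves (4.13).

The maximal risk of $T$ is therefore its constant risk at $F_0$. No estimator has a smaller maximal risk, even when the shape is known to be $F_0$. This identifies the minimax value.

Any other minimax estimator $\hat\theta$ has risk at $F_0$ no greater than that of $T$, for every $\theta$. Unless $\hat\theta=T$ almost everywhere, $(\hat\theta+T)/2$ would then have strictly smaller risk than $T$ at $F_0$. This contradicts admissibility. □

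*Example.* For $n\ge3$, Huber's M-estimator does not depend on the first observation when that observation is large and the others are near zero. By (4.1), $T$ does depend on it. So in the range of Theorem 4.4 with $n\ge3$, the M-estimator is not minimax over $SU(\epsilon,\Phi)$. The finite-sample solution keeps Huber's shape, but uses the mean of the normalized likelihood in place of its mode.

## 5. Concluding remarks

Acting on one representative shape is usually defended as a sensible approximation. In the situations covered by Theorems 3.3 and 4.4 it is exactly optimal. No procedure, whether it combines several shapes or estimates the shape, can guarantee a smaller risk over the class. Theorem 3.3 also explains the agreement between maximal entropy and Huber's solution in $SU(\epsilon,\Phi)$. His shape is the least peaked member of the class and has a concave score, and these two facts make it least favorable for logarithmic loss at every sample size.

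The results assume symmetric errors and a known scale, and Section 2 shows that the one for squared error cannot extend to the whole gross-error model. That result is also less complete than the one for logarithmic loss. It leaves open the sample sizes $3\le n<n_0$ when $\epsilon>\epsilon_0$, and our proof would not give practical values for these constants. We expect (4.13) to hold for all $n$ and $\epsilon$, but have not proved it.

## REFERENCES

Birnbaum, Z. W. (1948). On random variables with comparable peakedness, *Ann. Math. Statist.*, **19**, 76–81.

Donoho, D. L. and Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$, arXiv:1503.02106.

Fisher, R. A. (1934). Two new properties of mathematical likelihood, *Proc. Roy. Soc. London Ser. A*, **144**, 285–307.

Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions, *Proc. Second Berkeley Symp. on Math. Statist. Prob.*, 53–73, Univ. of California Press, Berkeley.

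Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory, *Ann. Statist.*, **32**, 1367–1433.

Huber, P. J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

Huber, P. J. (1965). A robust version of the probability ratio test, *Ann. Math. Statist.*, **36**, 1753–1758.

Huber, P. J. (1968). Robust confidence limits, *Z. Wahrsch. Verw. Gebiete*, **10**, 269–278.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman-Pearson lemma for capacities, *Ann. Statist.*, **1**, 251–263.

Johns, M. V. (1979). Robust Pitman-like estimators, *J. Amer. Statist. Assoc.*, **74**, 49–60.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Morgenthaler, S. and Hurvich, C. (1991). An information-theoretic framework for robustness, *Ann. Inst. Statist. Math.*, **43**, 131–146.

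Morgenthaler, S. and Tukey, J. W. (eds.) (1991). *Configural Polysampling: A Route to Practical Robustness*, Wiley, New York.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika*, **30**, 391–421.

Rieder, H. (1989). A finite-sample minimax regression estimator, *Statistics*, **20**, 211–221.

Ruckdeschel, P. (2010). Higher order expansion for the MSE of M-estimators on shrinking neighborhoods, arXiv:1006.0037.

Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter, *Ann. Math. Statist.*, **30**, 970–979.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.
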